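# Inference of Finite Automata Without a Reset: The Cost of High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rivest and Schapire showed how to infer an $n$-state automaton without a reset, with failure probability $\delta$, in time polynomial in $n$, $\log(1/\delta)$, and the length of the counterexamples that a teacher supplies. They suggested random walks as a replacement for the teacher. We prove that the dependence on $\log(1/\delta)$ cannot survive the teacher's removal, even if the learner need only predict two thirds of the random walks of length $\lceil\lg n\rceil$ from the state where it stops. For strongly connected automata with two actions and $\delta\le 2^{-n}$, every learner with neither teacher nor reset needs $n^{(1/4-o(1))\lg n}$ actions. In particular, this holds for deterministic learners. The same task takes polynomial time with a reset, and time polynomial in $n$ and $1/\delta$ without one. We prove a similar bound in terms of diversity. Both results come from a lower bound on the length of *locating sequences*, whose exponent is exact for cascades of any fixed number of identity-reset components.

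## 1. INTRODUCTION

Suppose a robot is left to explore an unfamiliar building. It may wander for as long as it likes. When it feels ready, it must stop and say what it would see on a short random stroll from the spot where it stands. Nobody asks it for a complete map, and it may be wrong about a third of the possible strolls. How long must it explore to be sure of meeting this standard?

If the robot can return to its starting point at will, it can simply try all the short strolls. Otherwise, each experiment moves it away from the place it was studying. It may later find a place that looks the same, but the resemblance may be deceptive. In this paper, we show that ruling out such a deception takes a superpolynomial number of actions.

We first recall what is known. Angluin (1981) showed that experiments alone cannot identify a finite automaton in polynomial time, because some states may be hidden behind a combination lock. Angluin (1987) then gave an efficient algorithm that uses a reset and a teacher who answers wrong conjectures with counterexamples. She also showed that random tests can replace the teacher if an approximate model is acceptable. A lock is then harmless, since random tests rarely open it. The cost of reducing the failure probability to $\delta$ is polynomial in $\log(1/\delta)$.

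Rivest and Schapire (1993) removed the reset by means of homing sequences. Their algorithms also depend polynomially on $\log(1/\delta)$, and for permutation automata they need no teacher. For general automata, they proposed finding counterexamples by random walks, did so in their experiments, and asked when this substitution is adequate. They closed by asking what can be achieved when a perfect model is out of reach. The natural hope is to combine their result with Angluin's: an approximate model, with no reset and no teacher, at a cost polynomial in $\log(1/\delta)$.

Several later results encourage this hope. Freund *et al.* (1997) learn randomly labeled automata from random walks without a reset. Ron and Rubinfeld (1997) learn automata of small cover time with neither reset nor teacher. Yannakakis and Lee (1995) show that a machine can be checked against a specification of the same size by one experiment of polynomial length. The known lower bounds for learning with queries and counterexamples (Balcázar *et al.*, 1994; Kruger, Garhewal, and Vaandrager, 2023) are polynomial, and already apply with a reset. For the class of all strongly connected automata, we know of no earlier superpolynomial separation between learning with and without a reset.

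Our main result is that the hoped-for algorithm does not exist. With two actions, walks of logarithmic length, and $\delta\le 2^{-n}$, every procedure needs $n^{\Omega(\log n)}$ actions. It needs $n^{\Omega(\log\log n)}$ already for $\delta=n^{-\lg n}$. These bounds allow unlimited computation and any form of model. Moreover, a procedure that is this reliable on all $n$-state environments must spend these actions in *every* strongly connected environment with at most $n^{0.99}$ states.

The proof builds an environment that becomes dangerous just as the robot stops. An ordinary lock keyed to the robot's last few actions will not do, since a careful robot will have rehearsed those actions and tested what follows them. We stack several one-bit detectors instead. Each detector doubles the number of states, but multiplies the necessary amount of rehearsal by a much larger factor.

The underlying combinatorial question goes back to Hennie (1964). His *locating sequences* use nested repetitions to ensure that the state reached is one from which each of $k$ tests has been run. Groz *et al.* (2015) use the same device for inference without a reset. Its length is exponential in $k$. We show that a sequence with this property for all $n$-state automata has length at least $\binom{k}{\lfloor\lg n\rfloor+1}$, so no bound polynomial in both $n$ and $k$ is possible.

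Section 2 defines the problem and records when it is easy. Section 3 treats locating sequences. Sections 4 and 5 prove the lower bounds for the state-based and diversity-based representations. Section 6 shows that locating sequences suffice for inference with certainty. We do not close the gap between our quasi-polynomial lower bound and the resulting exponential upper bound.

## 2. APPROXIMATE MODELS

### 2.1. *Definitions*

An *environment* has a finite state set $Q$, a set $B$ of $k\ge2$ actions, a deterministic transition function, an initial state $q_0$, and an output function $\gamma:Q\to\{0,1\}$. We write $qa$ for the state reached from $q$ by the sequence $a\in B^*$. We write $q\langle a\rangle$ for the $|a|$ outputs observed after the successive actions. As in Rivest and Schapire (1993), all environments are *strongly connected*. Merging equivalent states preserves this property, so we need not check that our examples are reduced.

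Two sequences $t,t'$ are *equivalent tests* if $\gamma(qt)=\gamma(qt')$ for all $q$. The *diversity* is the number of equivalence classes of tests.

Fix a *horizon* $\ell$. A *rule* is any function $\rho:B^\ell\to\{0,1\}^\ell$. Its *error at* $q$ is
$$\Pr_{a\in B^\ell}\,[\rho(a)\ne q\langle a\rangle],$$
where $a$ is uniform. Thus the error is the chance that a random walk of length $\ell$ produces a counterexample.

A *procedure* executes actions, observes outputs, may flip coins, and may halt with a rule. Unless stated otherwise, it has no reset and no teacher. The error of its rule is measured at the state in which it halts.

The procedure is $(\varepsilon,\delta)$-*reliable* for a class of environments if, in each of them, the probability of halting with error greater than $\varepsilon$ is at most $\delta$. It may depend arbitrarily on the class and on $\ell,\varepsilon,\delta$. A correct deterministic procedure has $\delta=0$.

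### 2.2. *When the Problem Is Easy*

With a reset, we can run Angluin's algorithm and test each of its at most $n$ conjectures on $\lceil\varepsilon^{-1}\ln(n/\delta)\rceil$ random walks from $q_0$. We reset once more before halting. This takes time polynomial in $n,k,\ell,1/\varepsilon$, and $\log(1/\delta)$. If $k=2$ and $\ell=\lceil\lg n\rceil$, we can instead try every walk, which achieves $\varepsilon=\delta=0$ in $O(n\log n)$ actions.

Without a reset, we use Theorem 2 of Rivest and Schapire (1993). Given counterexamples of length at most $m$, their algorithm finds a perfect model with probability at least $1-\delta$. It uses $O(n^2)$ counterexamples and time
$$O\big(n^3(n+m)(n\log(n/\delta)+kn+\log m)\big).$$
Each iteration begins by executing the current homing sequence, and their analysis assumes nothing about the state in which an iteration begins. The bounds therefore still hold if finding a counterexample moves the robot.

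Stopping at a random time, a standard way to turn mistake bounds into error bounds, now gives the following.

**THEOREM 1.** *There is a procedure that, in any environment with at most $n$ states, with probability at least $1-\delta$ halts with error at most $\varepsilon$ in time polynomial in $n,k,\ell,1/\varepsilon$, and $1/\delta$.*

*Proof.* Run the Rivest–Schapire algorithm with failure probability $\delta/2$. Let $C=O(n^2)$ be its bound on the number of conjectures, and put $M=\lceil 2C/(\varepsilon\delta)\rceil$.

For each conjecture, choose $\tau$ uniformly from $\{0,\dots,M-1\}$. Execute $\tau$ segments of $\ell$ random actions, following them in the conjectured model. At the first wrong prediction, return the walk as a counterexample. If there is none, halt and output the model in its current state. Counterexamples have length at most $M\ell$, so the time bound holds except with probability $\delta/2$.

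Fix a conjecture, and imagine the walk continued indefinitely. Let $A_i$ be the event that the first $i$ segments are predicted correctly and the model then has error greater than $\varepsilon$. The first mistake occurs in segment $i+1$ with probability at least $\varepsilon\Pr[A_i]$. Hence $\sum_i\Pr[A_i]\le1/\varepsilon$. Since $\tau$ is independent of the walk, this conjecture yields a bad rule with probability at most $1/(\varepsilon M)$. Summing over $C$ conjectures gives at most $\delta/2$. ∎

We will show that $1/\delta$ in Theorem 1 cannot be replaced by $\log(1/\delta)$.

## 3. LOCATING SEQUENCES

In this section automata have no outputs and need not be strongly connected. Let $\Sigma$ be an alphabet of $k$ letters.

A sequence $w\in\Sigma^*$ is *locating* for an automaton if, for every state $q$ and letter $x$, there is a prefix $ux$ of $w$ with $qu=qw$. That is, every letter has already been tried from the state in which $w$ ends. The sequence is *$n$-locating* if it is locating for all automata with at most $n$ states.

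Hennie's construction, in this setting, is as follows. Let $\Sigma=\{x_1,\dots,x_k\}$, let $w_0$ be the empty sequence $\lambda$, and put
$$w_i=(w_{i-1}x_i)^n\,w_{i-1}.$$
By induction, the last copy of $w_{i-1}$ tries $x_1,\dots,x_{i-1}$ from the final state. The $n+1$ states at the ends of the copies are successive iterates of one map. The last of them therefore equals an earlier one, from which $x_i$ was tried. So $w_k$ is $n$-locating, and its length is $(n+1)^k-1$.

It is much easier to try every letter from *some* state. Fix an automaton, a starting state, and one letter for each state. A random sequence of length $T$ avoids all the chosen transitions with probability $(1-1/k)^T$. Up to renaming states there are at most $n^{kn}k^n$ choices, so a sequence of length $O(k^2n\log n)$ works for all of them. Arguments of this kind underlie the checking sequences of Yannakakis and Lee (1995). The difficulty lies in ending at the state that was tested.

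### 3.1. *Ladders*

A *ladder* over $\Sigma$ is an automaton in which certain transitions are said to *fire*. We call its states *configurations*. Each letter is either *exempt* or *live*. The definition is by recursion on the height.

A ladder of height $0$ is specified by a set $I\subseteq\Sigma$ of exempt letters. It has one configuration, and every letter outside $I$ fires.

A ladder of height $j\ge1$ is a triple $(I,a,L')$, where:

- $I\subseteq\Sigma$ is a set of *ignored* letters;
- $a\in\Sigma\setminus I$ is the *marker*; and
- $L'$ is a ladder of height $j-1$ over $\Sigma'=\Sigma\setminus(I\cup\{a\})$.

A configuration is a pair $(f,c')$, where $f$ is a one-bit *flag* and $c'$ is a configuration of $L'$. A letter $x$ acts as follows:

- If $x\in I$, nothing changes.
- If $x=a$, the flag becomes $1$.
- If $x\in\Sigma'$, then $x$ is *passed* to $L'$ provided that $f=1$. In either case, the flag becomes $0$.

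The ladder $L'$ moves only on letters passed to it. A letter fires if it is passed and fires in $L'$. The exempt letters are those in $I\cup\{a\}$ and those exempt in $L'$.

A ladder of height $j$ has $2^j$ configurations. We write $\mathbf 0$ and $\mathbf 1$ for those with all flags $0$ and all flags $1$; they coincide at height $0$.

**LEMMA 2.** *A letter fires if and only if it is live and the configuration is $\mathbf 1$. The next configuration is then $\mathbf 0$. Moreover, $\mathbf 1$ can be reached from every configuration using only exempt letters.*

*Proof.* The first two statements follow from the definition by induction on the height. For the last, suppose that the letters $x_1,\dots,x_t$, exempt in $L'$, take $c'$ to $\mathbf 1$. Then $ax_1ax_2\cdots ax_ta$ takes $(f,c')$ to $\mathbf 1$. ∎

We say that a ladder *traps* $w$ if reading $w$ from $\mathbf 0$ causes no firing and ends in $\mathbf 1$. Nothing happens during $w$, but any live letter would fire immediately afterward.

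For example, let $\Sigma=\{\mathtt a,\mathtt b,\mathtt c,\mathtt e\}$ and $w=\mathtt{cabebab}$. Ignore $\mathtt b$, and take $\mathtt a$ as the marker. The only letter passed is $\mathtt e$, and the final flag is $1$. If $L'$ has height $0$ and exempts $\mathtt e$, then the ladder traps $w$ and $\mathtt c$ is live.

### 3.2. *Every Short Sequence Can Be Trapped*

We would like the marker to be rare, so that few letters are passed. However, the marker must be the last letter of $w$ that is not ignored. We can make an earlier letter eligible by ignoring all those that follow it, at the price of having fewer live letters. The next lemma balances these demands. Its counting resembles that in the Sauer–Shelah lemma and in the bound on universal trees of Czerwiński *et al.* (2019), though we use neither result.

**LEMMA 3.** *Let $s,j\ge0$. Every sequence $w$ with*
$$|w|<\binom{s+1}{j+1}$$
*is trapped by a ladder of height at most $j$ with at most $s$ exempt letters.*

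*Proof.* We use induction on $j$, for all alphabets and all $s$. If $w$ contains at most $s$ distinct letters, the ladder of height $0$ that exempts them traps $w$. This settles the case $j=0$, where $|w|\le s$.

Otherwise, $j\ge1$. Read $w$ from right to left, and let $a_1,\dots,a_s$ be the first $s$ distinct letters met, in order. Since
$$\sum_{i=1}^{s}\binom{s-i+1}{j}=\binom{s+1}{j+1}>|w|,$$
some $a_i$ occurs fewer than $\binom{s-i+1}{j}$ times in $w$.

Put $I=\{a_1,\dots,a_{i-1}\}$, $a=a_i$, and $\Sigma'=\Sigma\setminus(I\cup\{a\})$. Deleting the letters of $I$ from $w$ leaves a sequence $\bar w$ that ends in $a$. Let $v$ list, in order, the occurrences of letters of $\Sigma'$ that immediately follow an $a$ in $\bar w$. Then $|v|<\binom{s-i+1}{j}$. By induction, $v$ is trapped by a ladder $L'$ over $\Sigma'$ of height at most $j-1$ with at most $s-i$ exempt letters.

The ladder $(I,a,L')$ has at most $s$ exempt letters. When it reads $w$ from $\mathbf 0$, it passes exactly $v$ to $L'$. So nothing fires, and $L'$ ends in $\mathbf 1$. The first flag also ends at $1$, because $\bar w$ ends in $a$. ∎

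**THEOREM 4.** *Every $n$-locating sequence over $k$ letters has length at least $\binom{k}{j+1}$, for each integer $0\le j\le\lg n$.*

*Proof.* Apply Lemma 3 with $s=k-1$. A shorter sequence is trapped by a ladder with at most $n$ configurations and at least one live letter. The sequence ends in $\mathbf 1$, and the live letter was never tried there, since it would have fired. ∎

For $k=n$, the bound is $n^{(1-o(1))\lg n}$.

### 3.3. *The Exponent Is Exact for Cascades*

Ladders belong to a family familiar from the theory of Krohn and Rhodes (1965). A *cascade of $j$ identity-reset components* is an automaton whose states are tuples $(c_1,\dots,c_j)$. Each letter updates $c_i$ by either the identity map or a constant map. The choice of map depends only on the letter and on the old values of $c_1,\dots,c_{i-1}$.

**THEOREM 5.** *The shortest sequence over $k$ letters that is locating for all cascades of at most $j$ identity-reset components has length between $\binom{k}{j+1}$ and $(k+1)^{j+1}-1$. For fixed $j$, its length is thus $\Theta(k^{j+1})$.*

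*Proof.* The lower bound follows as in Theorem 4. For the upper bound, put $z_0=\lambda$ and
$$z_{i+1}=z_i\,(x_1z_i)(x_2z_i)\cdots(x_kz_i),$$
so that $|z_i|=(k+1)^i-1$. By adding trivial components, we may assume that there are exactly $j$.

We claim that for $i\le j$, every state $q$, and every letter $x$, the states $qz_i$ and $qz_ixz_i$ agree in their first $i$ components. This is vacuous for $i=0$.

Assume the claim for $i<j$. The first $i$ components evolve on their own, so every sequence $x_tz_i$ restores the values that they have in $qz_i$. Starting from those values, $x_tz_i$ acts on component $i+1$ by a map $g_t$ that is the identity or a constant. Let $G$ be the result of applying $g_1,\dots,g_k$ in order.

From $qz_i$, we reach $qz_{i+1}$ by applying $G$ to component $i+1$. We reach $qz_{i+1}x_tz_{i+1}$ by applying $G$, then $g_t$, then $G$. Either all these maps are the identity, or $G$ is constant. The results agree in both cases, which proves the claim.

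Thus all copies of $z_j$ in $z_{j+1}$ end in the same state, and every letter is tried from it. ∎

## 4. A STATE-BASED LOWER BOUND

We now attach a ladder to an arbitrary environment. Its letters will be blocks of $r$ actions, and it will have no visible effect until it fires. Lemma 3 supplies a ladder that defeats any given short run of the learner. There are few enough ladders that randomization cannot make all of them very unlikely to succeed.

**THEOREM 6.** *Let $d=k^r\ge4$, $\ell\ge r$, $j\ge0$, and $\delta\le d^{-d}$. Suppose a procedure is $(1/3,\delta)$-reliable at horizon $\ell$ for environments with $k$ actions and at most $n$ states. Let $\mathcal E_0$ be any such environment whose number $n_0$ of states satisfies $n_0d2^j<n$. Then, with probability greater than $3/4$, the procedure run in $\mathcal E_0$ does not halt before executing*
$$T=\binom{\lfloor d/4\rfloor+1}{j+1}-1$$
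*actions.*

*Proof.* Put $\Sigma=B^r$ and $s=\lfloor d/4\rfloor$, and fix an action $b_0$. Call an outcome of the coin flips *hasty* if the procedure, run in $\mathcal E_0$, halts after fewer than $T$ actions with a rule of error at most $1/3$.

Fix a hasty outcome. Let $e$ be the sequence executed and $\rho$ the rule. Choose $p\in\{1,\dots,r\}$ so that $r$ divides $p+|e|$, and regard $b_0^pe$ as a sequence $w$ over $\Sigma$. Then
$$|w|\le|e|+1<\binom{s+1}{j+1}.$$
By Lemma 3, $w$ is trapped by a ladder $L$ of height at most $j$ with at most $s$ exempt letters.

*The environment.* We construct an environment $\mathcal E(L,p)$. Its ordinary states are triples $(q,u,c)$, where $q$ is a state of $\mathcal E_0$, $u$ is a sequence of fewer than $r$ actions, and $c$ is a configuration of $L$. Such a state has output $\gamma(q)$. There are also two *alarm* states, with outputs $0$ and $1$.

From $(q,u,c)$, an action $b$ leads to:

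- $(qb,ub,c)$, if $|ub|<r$;
- $(qb,\lambda,c\cdot ub)$, if $|ub|=r$ and the letter $ub$ does not fire at $c$;
- the alarm state with output $1-\gamma(qb)$, otherwise.

The initial state is $(q_0,u_0,c_0)$, where $u_0$ and $c_0$ are the unfinished block and the configuration obtained by reading $b_0^p$ from $\mathbf 0$. Every action leads from an alarm state to the initial state. We keep only the states reachable from the initial state.

There are at most $d-1$ choices of $u$, so the number of states is at most $n_0(d-1)2^j+2\le n$. From any ordinary state we can reach an alarm: finish the current block and, if it has not fired, move to $\mathbf 1$ by Lemma 2 and execute a live letter. Hence $\mathcal E(L,p)$ is strongly connected.

*The procedure fails there.* Run the procedure in $\mathcal E(L,p)$ with the same coin flips. Since $L$ traps $w$, no alarm is reached during $e$. The procedure therefore sees the same outputs, executes $e$, and returns $\rho$. It halts in the state $(q_0e,\lambda,\mathbf 1)$.

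With probability at least $3/4$, the first $r$ actions of a random walk from this state form a live letter. The $r$th output then differs from the corresponding output of $\mathcal E_0$. But $\rho$ agrees with $\mathcal E_0$ on at least two thirds of the walks. Its error in $\mathcal E(L,p)$ is therefore at least
$$\frac34-\frac13=\frac5{12}>\frac13.$$

*Counting.* A ladder is determined by listing its exempt letters level by level, with each marker after the letters ignored at its level, and indicating which letters are markers. So at most $(2d+1)^s\le d^{d/2}$ ladders arise, and at most $rd^{d/2}$ environments $\mathcal E(L,p)$.

Each hasty outcome makes the procedure fail in one of these environments. By reliability, hasty outcomes have total probability at most $rd^{d/2}\delta$. The probability of halting in $\mathcal E_0$ with error greater than $1/3$ is at most $\delta$. Since $r\le\lg d$, the probability of halting before $T$ actions is at most
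$$(rd^{d/2}+1)\,\delta\le(\lg d+1)\,d^{-d/2}\le\frac3{16}.\qquad∎$$

**COROLLARY 7.** *Fix $0<\eta\le1$. Let $k=2$ and $\ell\ge\lg n$, and suppose a procedure is $(1/3,\delta)$-reliable for environments with at most $n$ states. In every environment with at most $n^{1-\eta}$ states, with probability greater than $3/4$ it does not halt before executing*

1. *$n^{(\eta^2/4-o(1))\lg n}$ actions, if $\delta\le2^{-n}$;*
2. *$n^{(\eta/2-o(1))\lg\lg n}$ actions, if $\delta\le n^{-\lg n}$.*

*Proof.* For $j\le\lfloor d/4\rfloor$, the bound of Theorem 6 satisfies
$$T+1\ge\left(\frac{d}{4(j+1)}\right)^{j+1}.\tag{1}$$

For the first statement, let $d$ be the largest power of two with $d^2<n^\eta$, and let $j=\lg d$. Then $n_0d2^j<n$ and $d^d\le2^{d^2}\le2^n$. The right side of (1) is $2^{(1-o(1))\lg^2d}$, and $\lg d\ge(\eta/2)\lg n-1$.

For the second, let $d$ be the largest power of two with $d\lg d\le\lg^2n$, and let $j=\lfloor(\eta/2)\lg n\rfloor$. Then $d=\Theta(\lg^2n/\lg\lg n)$, and the hypotheses hold for large $n$. The right side of (1) is $(\lg n)^{(1-o(1))j}$. ∎

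Taking $\eta=1$ gives the bound in the abstract. In particular, no procedure achieves the guarantee of Theorem 1 with a number of actions, or an expected number of actions, polynomial in $n,k,\ell,1/\varepsilon$, and $\log(1/\delta)$.

With more actions, even a single step is hard to predict. Take $k=d=\lfloor\sqrt n\rfloor$, $r=\ell=1$, and $j=\lfloor(\lg n)/2\rfloor-1$. For $\delta\le2^{-n}$, Theorem 6 again gives $n^{(1/4-o(1))\lg n}$ actions.

## 5. A DIVERSITY-BASED LOWER BOUND

An environment with few states may have exponentially large diversity. Theorem 6 therefore does not by itself exclude a procedure that is efficient in terms of diversity. To do so, we count the tests of a ladder.

For a sequence $y$ of letters, let $P_y$ be the set of configurations that $y$ takes to $\mathbf 1$. Let $\mathcal P(L)$ consist of these sets together with the empty set.

**LEMMA 8.** *If $L$ has height $j$, then $|\mathcal P(L)|\le2(2j+1)^j$.*

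*Proof.* First, the letters of a ladder of height $j$ induce at most $2j+1$ different maps on configurations. Indeed, the ignored letters induce one map and the marker another. The map of any remaining letter is determined by its map in $L'$.

The lemma is clear for $j=0$. Let $L=(I,a,L')$ have height $j\ge1$. We may assume that $y$ contains no ignored letters. If $y=\lambda$, then $P_y=\{\mathbf 1\}$. If $y$ is nonempty and does not end in $a$, then $P_y$ is empty.

Otherwise, let $x$ be the first letter of $y$, and let $v$ be the sequence passed to $L'$ when the flag starts at $0$. When the flag starts at $1$, the sequence passed is $v$ if $x=a$, and $xv$ if not. Hence
$$P_y=\{(0,c'):c'\in R\}\cup\{(1,c'):g(c')\in R\},$$
where $R\in\mathcal P(L')$ and $g$ is the identity or the map of a letter in $L'$. The empty set also has this form. There are at most $2j$ choices of $g$, so
$$|\mathcal P(L)|\le2j\,|\mathcal P(L')|+1\le(2j+1)\,|\mathcal P(L')|.$$
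The lemma follows by induction. ∎

**THEOREM 9.** *Let $k=2$, $\ell\ge\lg D$, and $\delta\le2^{-D}$. Suppose a procedure is $(1/3,\delta)$-reliable for environments of diversity at most $D$. In the one-state environment with output $0$, with probability greater than $3/4$ it does not halt before executing*
$$D^{(1/4-o(1))\lg D/\lg\lg D}$$
*actions.*

*Proof.* Let $d=2^r$ be the largest power of two not exceeding $\sqrt D$. Let $j$ be the largest integer with $8(2j+1)^j\le\sqrt D$. Then $\delta\le d^{-d}$ and $j\sim\lg D/(2\lg\lg D)$.

We follow the proof of Theorem 6, but let the ladder keep running after it fires. The states are now triples $(u,c,o)$, where $u$ is the unfinished block and $c$ is the configuration. The output $o$ is $1$ exactly when the last action completed a block that fired. Transitions do not depend on $o$. The initial state is the one reached from $(\lambda,\mathbf 0,1)$ by $b_0^p$, and we keep only the states reachable from it.

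By Lemma 2, every state can reach $(\lambda,\mathbf 0,1)$, so this environment is strongly connected. If $L$ traps $b_0^pe$, then the initial output and all outputs during $e$ are $0$. A live letter executed next produces a $1$. The failure and counting arguments of Theorem 6 thus apply unchanged, provided that the diversity is at most $D$.

Write a nonempty test as $t=t'y$, where $1\le|t'|\le r$ and $y\in\Sigma^*$. Its value at $(u,c,o)$ is $0$ unless $|ut'|=r$. When $|ut'|=r$, there are two cases:

- If $y=\lambda$, the value records whether $ut'$ fires at $c$.
- If $y=y'x$ with $x\in\Sigma$, the value is $1$ exactly when $x$ is live and $c\cdot ut'\in P_{y'}$.

For each of the fewer than $2d$ choices of $t'$, there are therefore at most $|\mathcal P(L)|+1$ classes of tests. Including the empty test, the diversity is at most
$$2d\,(|\mathcal P(L)|+1)\le8d(2j+1)^j\le D.$$
Substituting $d$ and $j$ in (1) gives the stated bound. ∎

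## 6. INFERENCE WITH CERTAINTY

The obstacle found in Section 3 is the only one for short horizons, in the following sense: any locating sequence yields an error-free procedure with polynomial overhead. We combine it with Rivest and Schapire's method of extending a homing sequence whenever an inconsistency appears. The procedure is given in Fig. 1.

```
Input:  access to an environment with at most n states
        w - an n-locating sequence over the alphabet B^ℓ
Output: a rule with error 0
 1  h ← λ
 2  empty the table R
 3  for each letter x of w, in order:
 4      execute h, observing σ; execute x, observing τ
 5      if R(σ, x) is defined and differs from τ then
 6          h ← hx; go to line 2
 7      R(σ, x) ← τ
 8  execute h, observing σ
 9  output the rule x ↦ R(σ, x)
```

FIG. 1. Inference from a locating sequence.

**THEOREM 10.** *The procedure of Fig. 1 halts with error $0$ after at most $n^2\ell(|w|+1)$ actions.*

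*Proof.* An inconsistency at line 5 shows that two states with the same output on $h$ have different outputs on $hx$. The number of distinct outputs $q\langle h\rangle$ thus increases with each extension, and it cannot exceed $n$. There are therefore at most $n$ passes, and $|h|\le(n-1)\ell$ throughout. This proves the bound on actions.

In the last pass, consider the automaton on $Q$ in which a letter $x\in B^\ell$ takes $q$ to $qhx$. The loop runs $w$ in this automaton and ends in some state $q$. Since $w$ is locating, every $hx$ was executed from $q$ during the pass. Hence $R(q\langle h\rangle,x)=(qh)\langle x\rangle$ for every $x$. Line 8 observes $q\langle h\rangle$ and leaves the robot in $qh$, where the rule is exact. ∎

With Hennie's sequence, the procedure takes at most $n^2\ell(n+1)^{k^\ell}$ actions.

## 7. CONCLUSIONS AND OPEN QUESTIONS

Homing sequences replace a reset at polynomial cost when a teacher is available, and random tests replace a teacher at polynomial cost when a reset is available and approximation is allowed. We have shown that the two replacements cannot be made together while keeping a polynomial dependence on $\log(1/\delta)$. This holds whether size is measured by states or by diversity. In particular, the guarantee that Rivest and Schapire obtain for permutation automata does not extend to all automata, even for approximate models.

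Several quantitative questions remain. For $n$ letters, the shortest $n$-locating sequence has length between $n^{(1-o(1))\lg n}$ and $(n+1)^n$. Is it quasi-polynomial? By Theorem 10, this would make the complexity of certain prediction at horizon $\lfloor\lg n\rfloor$, with two actions, quasi-polynomial as well. By Theorem 5, a lower bound beyond $n^{O(\log n)}$ would need automata other than cascades of logarithmically many identity-reset components.

We also do not know the exact dependence on $\delta$ between Theorem 1 and Corollary 7, or whether the factor $\lg\lg D$ can be removed from Theorem 9.

## REFERENCES

ANGLUIN, D. (1981), A note on the number of queries needed to identify regular languages, *Inform. and Control* **51**, 76–87.

ANGLUIN, D. (1987), Learning regular sets from queries and counterexamples, *Inform. Comput.* **75**, 87–106.

BALCÁZAR, J. L., DÍAZ, J., GAVALDÀ, R., AND WATANABE, O. (1994), The query complexity of learning DFA, *New Generation Comput.* **12**, 337–358.

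CZERWIŃSKI, W., DAVIAUD, L., FIJALKOW, N., JURDZIŃSKI, M., LAZIĆ, R., AND PARYS, P. (2019), Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games, *in* "Proceedings of the Thirtieth ACM–SIAM Symposium on Discrete Algorithms."

FREUND, Y., KEARNS, M., RON, D., RUBINFELD, R., SCHAPIRE, R. E., AND SELLIE, L. (1997), Efficient learning of typical finite automata from random walks, *Inform. Comput.* **138**, 23–48.

GROZ, R., SIMAO, A., PETRENKO, A., AND ORIAT, C. (2015), Inferring finite state machines without reset using state identification sequences, *in* "Testing Software and Systems (ICTSS 2015)," Springer.

HENNIE, F. C. (1964), Fault detecting experiments for sequential circuits, *in* "Proceedings of the Fifth Annual Symposium on Switching Circuit Theory and Logical Design," pp. 95–110.

KROHN, K., AND RHODES, J. (1965), Algebraic theory of machines. I, *Trans. Amer. Math. Soc.* **116**, 450–464.

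KRUGER, L., GARHEWAL, B., AND VAANDRAGER, F. (2023), Lower bounds for active automata learning, *Proc. Mach. Learn. Res.* **217**, 157–180.

RIVEST, R. L., AND SCHAPIRE, R. E. (1993), Inference of finite automata using homing sequences, *Inform. Comput.* **103**, 299–347.

RON, D., AND RUBINFELD, R. (1997), Exactly learning automata of small cover time, *Mach. Learn.* **27**, 69–96.

YANNAKAKIS, M., AND LEE, D. (1995), Testing finite state machines: Fault detection, *J. Comput. System Sci.* **50**, 209–227.
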